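# Mean Bidder Types and Bayesian Core-Selecting Combinatorial Auctions

Claude

*Autonomous unpublished manuscript*

## Abstract

Prasad, Balcan, and Sandholm showed that a dominant-strategy core-selecting auction exists on a convex type space only if weakest-type (WT) prices lie in the core. The theorem of Goeree and Lien that they generalize also holds for Bayes–Nash equilibria. We show that the generalization does not, and we determine what replaces it when bidders are independent and bids are confined to the type space. We give a four-item example in which WT and VCG prices coincide and almost surely lie outside the core, yet a minimum-revenue core-selecting auction is Bayesian incentive compatible (BIC).

Our main result is a threshold for concentrated priors, such as those generated by many independent signals. It depends on the expected welfare lost when a bidder is replaced by her *mean type*. If these losses satisfy the expected core constraints with enough slack, then one linear constraint per bidder, violated with exponentially small probability, permits an exactly BIC, exactly core-selecting auction. If they violate an expected core constraint, every convex product type space that permits such an auction has exponentially small probability.

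Finally, with two local bidders uniform on $[\ell,1]$, $\ell<1$, and a global bidder uniform on $[0,2]$, a BIC core-selecting auction exists exactly when $\ell\ge 0.2634\ldots$. A dominant-strategy one never does.

## 1 Introduction

A combinatorial auction (CA) is *core-selecting* if no coalition of bidders can offer the seller a deal that they all prefer to its outcome [6]. The standard objection to these auctions concerns incentives. Goeree and Lien [8] proved that, with independent and unrestricted types, an equilibrium outcome that lies in the core must be the Vickrey–Clarke–Groves (VCG) outcome. When VCG is outside the core, no auction format reaches the core.

Prasad, Balcan, and Sandholm [14] asked what changes when the designer knows that valuations lie in a convex *type space*. For dominant strategies, they showed that the role of VCG passes to the *weakest-type (WT) auction*. An incentive compatible (IC) core-selecting CA exists only if WT prices are in the core. They also observe that their theorem recovers the classical impossibility whenever WT and VCG coincide.

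Goeree and Lien's theorem, however, covers Bayes–Nash equilibria. The natural strengthening of [14] would say that weakest types obstruct Bayesian core selection too. In this paper we show that this strengthening is false, and we find the obstruction that does apply. A weakest type is chosen after the opponents' bids are known, whereas Bayesian incentives involve one type evaluated against the whole distribution of opponents. In large auctions with convex information, that type is essentially the bidder's mean.

### 1.1 Our Contributions

Throughout, values are bounded and bids are confined to the type space. Our Bayesian results assume independent bidders.

First, we show that the impossibility theorem of [14] fails for Bayesian incentive compatibility (BIC), even when WT equals VCG at every profile (Theorem 3.2). The example has four items, and its BIC auction belongs to the minimum-revenue family of [14]. We also give a necessary and sufficient condition for BIC core selection on convex product type spaces (Theorem 3.3).

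Second, we prove a threshold theorem for priors that are concentrated at a scale $\sigma$ (Theorem 4.3). Let $J_i$ be the expected welfare lost by replacing bidder $i$ with her mean type. Let $\gamma$ be the smallest per-member slack of $(J_1,\dots,J_n)$ in the expected core constraints.

- If $\gamma$ exceeds $\sigma$ by a square-root-logarithmic factor, one linear constraint per bidder suffices for BIC core selection. The constraints hold with probability $1-ne^{-\Omega(\gamma^2/\sigma^2)}$.
- If $\gamma<0$, every convex product type space that suffices has probability $e^{-\Omega(\gamma^2/\sigma^2)}$. For IC auctions this bound holds for all convex type spaces, including the joint ones of [14].

The theorem allows arbitrary complementarities. For auctions made of many independent copies of one market, it settles every case except $\gamma=0$.

Finally, we apply these results to local-global auctions. For the uniform two-item model we find the exact minimum local value at which BIC core selection becomes possible (Theorem 5.1). For $k$ copies of that model, with $k$ large, a convex type space of probability $1-e^{-\Omega(k)}$ permits BIC core selection. No convex type space of probability above $1/2$ permits IC core selection (Theorem 5.2).

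### 1.2 Related Work

**Weakest types.** The closest work is [14], which builds on Krishna and Perry [11] and Balcan, Prasad, and Sandholm [2]. The payoff equivalence in Lemma 3.1(a) and the interim weakest type are standard [11]. Krishna and Perry study budget balance with interim participation. The core instead imposes participation and a constraint for every coalition at every profile. Our four-item example embeds in a one-sided auction the reason why Cramton, Gibbons, and Klemperer [4] can dissolve an equal partnership efficiently. Its payments resemble those of d'Aspremont and Gérard-Varet [5].

**Incentives in core-selecting CAs.** The unrestricted impossibility is due to Othman and Sandholm [13] and Goeree and Lien [8]. Ausubel and Baranov [1] analyze specific payment rules with correlated local bidders. Hafalir and Yektaş [9] minimize expected core violations within a class of truthful mechanisms.

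**Linked decisions.** Jackson and Sonnenschein [10] and Fang and Norman [7] show that pooling many independent problems relaxes incentive and participation constraints, giving approximate efficiency. Our positive result uses the same law-of-large-numbers effect. What is new is that efficiency, incentives, and the core all hold exactly, and that convex information has a threshold with a matching impossibility.

**Reduced forms.** Theorem 3.3 uses the separation argument familiar from Strassen [15] and Border [3].

## 2 Problem Formulation and Background on Bayesian Core Selection

There is a finite set $M$ of items and a set $N=\{1,\dots,n\}$ of bidders, with $n\ge2$. A valuation, or type, is a function $v_i:2^M\to[0,H]$ with $v_i(\emptyset)=0$. An allocation assigns disjoint bundles and may leave items unsold. Let $w(v)$ be the maximum welfare at profile $v$. For $T\subseteq N$ let
$$\Delta_T(v)=w(v)-w(0_T,v_{-T}).$$
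This quantity is nondecreasing in $T$, and $0\le\Delta_i\le H$. For a vector $u$ we write $u(T)=\sum_{i\in T}u_i$.

A *type space* is a nonempty compact set $\Theta$ of profiles, with slices $\Theta_i(v_{-i})=\{v_i:(v_i,v_{-i})\in\Theta\}$. It is a *product* if $\Theta=\prod_i\Theta_i$. An auction on $\Theta$ accepts only bids in $\Theta$, and its properties are required only there. All maps are Borel.

**The core.** We describe an efficient auction by its truthful utilities $u_i(v)$, that is, value minus payment. It is *core-selecting* if, for every $v\in\Theta$,
$$u(v)\in\operatorname{Core}(v)=\{u\in\mathbb R^n_{\ge0}:\ u(T)\le\Delta_T(v)\ \ \forall T\subseteq N\}.$$
This is the core of [14], written in utilities. It is closed under decreasing coordinates toward zero. It also contains $\Delta_i(v)e_i$, the vector that gives $\Delta_i(v)$ to bidder $i$ and nothing to the others.

**VCG and WT.** VCG gives bidder $i$ utility $\Delta_i(v)$. WT gives her
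$$u_i^{\rm WT}(v)=w(v)-\min_{\tilde v_i\in\Theta_i(v_{-i})}w(\tilde v_i,v_{-i}).$$
An auction is IC if truthful bidding is optimal at every profile of $\Theta$. We use the following result.

**Fact 2.1** ([14, Theorem 3.1]). *If $\Theta$ is convex and $u^{\rm WT}(v)\notin\operatorname{Core}(v)$ for some $v\in\Theta$, then no IC core-selecting auction on $\Theta$ exists.*

**Bayesian incentives.** Let $P=\prod_iP_i$ be a prior on a product type space. The symbol $\mathbb E[\cdot\mid v_i]$ denotes integration over $v_{-i}\sim P_{-i}$, so it is defined for every $v_i$. An auction is BIC if, for every $i$ and every $v_i\in\Theta_i$, truthful bidding maximizes expected utility against truthful opponents. Define
$$\phi_i(v_i)=\mathbb E[\Delta_i\mid v_i],\qquad \kappa_i=\min_{\Theta_i}\phi_i,\qquad r_i(v_i)=\phi_i(v_i)-\kappa_i .$$
We call $r_i$ the *information rent*. We indicate the prior by a superscript or subscript when needed.

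**Mean types.** The *mean type* of bidder $i$ is $\mu_i=\mathbb E v_i$. Define
$$J_i=\mathbb E[w(v)-w(\mu_i,v_{-i})]=\mathbb E\Delta_i-\phi_i(\mu_i),\qquad
\gamma=\min_{\emptyset\ne T\subseteq N}\frac{\mathbb E\Delta_T-J(T)}{|T|}.$$
We call $\gamma$ the *mean-type margin*. It depends only on the prior.

## 3 Possibility of BIC Core-Selecting CAs

We first reduce BIC core selection to the problem of paying information rents out of the core.

**Lemma 3.1.** *Let $P$ be a product prior on a product type space $\Theta$.*

*(a) An efficient auction with interim utilities $U_i(v_i)=\mathbb E[u_i\mid v_i]$ is BIC if each $U_i-\phi_i$ is constant on $\Theta_i$. If $\Theta$ is convex, the converse holds.*

*(b) A BIC core-selecting auction exists if some map $s$ satisfies*
$$s(v)\in\operatorname{Core}(v)\quad\forall v\in\Theta,\qquad \mathbb E[s_i\mid v_i]\ge r_i(v_i)\quad\forall i,\ \forall v_i\in\Theta_i.\tag{1}$$
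*If $\Theta$ is convex, the utilities of every BIC core-selecting auction satisfy (1).*

*Proof.* (a) Let $g_i(\theta)$ be the distribution of the bundle that $i$ receives when she reports $\theta$. BIC says that $U_i(\theta')\ge U_i(\theta)+\langle\theta'-\theta,g_i(\theta)\rangle$ for all $\theta,\theta'\in\Theta_i$. An allocation that is efficient for $\theta$ is feasible for $\theta'$, so
$$\phi_i(\theta')\ge\phi_i(\theta)+\langle\theta'-\theta,g_i(\theta)\rangle.\tag{2}$$
This proves the first claim.

Conversely, under BIC both $U_i(\theta')-U_i(\theta)$ and $\phi_i(\theta')-\phi_i(\theta)$ lie between $\langle\theta'-\theta,g_i(\theta)\rangle$ and $\langle\theta'-\theta,g_i(\theta')\rangle$. Apply this to $L$ equal pieces of the segment from $\theta$ to $\theta'$. The error bounds telescope, giving
$$|(U_i-\phi_i)(\theta')-(U_i-\phi_i)(\theta)|\le\tfrac1L\langle\theta'-\theta,\,g_i(\theta')-g_i(\theta)\rangle .$$
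Now let $L\to\infty$.

(b) Allocate efficiently and choose payments so that
$$u_i(v)=s_i(v)\,\frac{r_i(v_i)}{\mathbb E[s_i\mid v_i]},$$
with $0/0=0$. Then $0\le u\le s$, so $u$ is in the core. Also $U_i=r_i$, so the auction is BIC by (a). Conversely, on a convex space a BIC core-selecting auction has $U_i-\phi_i$ constant and $U_i\ge0$. Hence $U_i\ge r_i$. ∎

The next result shows that Fact 2.1 has no Bayesian version.

**Theorem 3.2.** *There is a CA with four items, four bidders, a convex product type space, and a uniform prior such that:*

1. *WT and VCG prices coincide at every profile;*
2. *these prices lie outside the core with probability one;*
3. *some BIC auction selects a minimum-revenue core point at every profile.*

*Proof.* The items are $A,B,A',B'$. Let $x,y$ be independent and uniform on $[-\frac12,\frac12]$.

- Bidder 1 is additive, with value $\frac12+x$ for $A$, value $\frac12-x$ for $A'$, and no value for the other items.
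- Bidder 2 is additive, with value $\frac12+y$ for $B$, value $\frac12-y$ for $B'$, and no value for the other items.
- Bidders 3 and 4 have the same known valuation: $1$ for each complete pair $\{A,B\}$ or $\{A',B'\}$ received.

The welfare is $w=2+|x+y|$. We have $\Delta_1=\Delta_2=\Delta_{12}=|x+y|$ and $\Delta_3=\Delta_4=0$. The core therefore consists of the nonnegative vectors with $u_3=u_4=0$ and $u_1+u_2\le|x+y|$. So VCG is outside the core unless $x+y=0$.

Against $y$, the type $\tilde x=-y$ of bidder 1 adds no welfare. The same holds symmetrically for bidder 2, and bidders 3 and 4 individually never add welfare. Thus WT equals VCG.

Now allocate efficiently and set $u_3=u_4=0$ and
$$u_1=\tfrac12\big(|x+y|+x^2-y^2\big),\qquad u_2=\tfrac12\big(|x+y|+y^2-x^2\big).$$
These are nonnegative because $|x^2-y^2|\le|x+y|$. They sum to $|x+y|$, so they form a minimum-revenue core point. Finally, $\phi_1(x)=\frac14+x^2$ and $U_1(x)=\frac1{12}+x^2$, and symmetrically for bidder 2. The auction is BIC by Lemma 3.1(a). ∎

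The example turns on the order of quantifiers. WT equals VCG when, for each profile of opponents, some type adds no welfare. The Bayesian impossibility needs one type that adds no welfare against almost all profiles. The exact Bayesian condition is as follows.

**Theorem 3.3.** *Let $P$ be a product prior on a convex product type space. A BIC core-selecting auction exists if and only if, for all nonnegative $\lambda_i\in L^2(P_i)$,*
$$\sum_i\mathbb E[\lambda_i(v_i)r_i(v_i)]\le\mathbb E\Big[\max_{u\in\operatorname{Core}(v)}\sum_i\lambda_i(v_i)u_i\Big].\tag{3}$$

*Proof.* Necessity follows from (1).

For sufficiency, let $K\subseteq L^2(P;\mathbb R^n)$ consist of the maps $s$ with $s(v)\in\operatorname{Core}(v)$ almost surely. This set is closed, bounded, and convex, hence weakly compact. Let $C\subseteq\bigoplus_iL^2(P_i)$ consist of the tuples dominated by $(\mathbb E[s_i\mid v_i])_i$ for some $s\in K$. It is the sum of a weakly compact convex set and the nonpositive cone, so it is closed and convex.

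If $r\notin C$, some $\lambda$ satisfies $\langle\lambda,r\rangle>\sup_{f\in C}\langle\lambda,f\rangle$. Finiteness of the supremum forces $\lambda\ge0$. The supremum then equals the right side of (3), because the maximizing $u$ can be chosen measurably by taking the first optimal basis of the linear program. This contradicts (3).

Thus some $s$ satisfies (1) up to null sets. Set $s=0$ wherever it is outside the core. Let $Z_i$ be the null set of types for which the inequality in (1) fails. At profiles where exactly one bidder $i$ has $v_i\in Z_i$, replace $s$ by $\Delta_ie_i$. Types outside $Z_i$ keep their interim values, and types in $Z_i$ now receive $\phi_i\ge r_i$. Lemma 3.1(b) applies. ∎

**Corollary 3.4.** *If a BIC core-selecting auction exists for a product prior on a convex product type space, then $\gamma\ge0$. If moreover every $\Theta_i$ contains the zero valuation, then VCG is almost surely in the core.*

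*Proof.* Convexity gives $\mu_i\in\Theta_i$, so $\kappa_i\le\phi_i(\mu_i)$ and $\mathbb Er_i\ge J_i$. Taking $\lambda_i=\mathbf 1\{i\in T\}$ in (3) yields $J(T)\le\mathbb E\Delta_T$.

If $0\in\Theta_i$, then $\kappa_i=0$, so (1) gives $\mathbb Eu_i\ge\mathbb E\Delta_i$. Since $u_i\le\Delta_i$ in the core, equality holds almost surely. ∎

The second statement is the conclusion of Goeree and Lien [8]. We show next that, for concentrated priors, the first statement is essentially the only obstruction.

## 4 Mean Types and the Limits of Convex Information

Fix a product prior $F$. We ask how much of $F$ a type space must rule out before core selection becomes possible. Call a product type space $\Theta$ with $F(\Theta)>0$ *sufficient* if it admits a BIC core-selecting auction under the conditional prior $F(\cdot\mid\Theta)$.

Give profiles the metric $\sum_i\|v_i-v_i'\|_\infty$. Then $w$ and $\phi_i$ are $1$-Lipschitz, and $\Delta_T$ is $2$-Lipschitz. For $\sigma>0$, we say that $F$ is *$\sigma$-concentrated* if every $1$-Lipschitz $f$ satisfies
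$$\mathbb E e^{t(f-\mathbb Ef)}\le e^{t^2\sigma^2/2}\qquad\forall t\in\mathbb R.$$
In that case, for $a>0$ and every event $A$ of positive probability,
$$F(f-\mathbb Ef\ge a)\le e^{-a^2/(2\sigma^2)},\qquad |\mathbb E[f\mid A]-\mathbb Ef|\le\sigma\sqrt{2\ln(1/F(A))}.\tag{4}$$
The first bound is Chernoff's. For the second, Jensen's inequality gives $e^{t(\mathbb E[f\mid A]-\mathbb Ef)}\le e^{t^2\sigma^2/2}/F(A)$, and we optimize over $t$.

For example, suppose each valuation is a function of $k$ independent signals, and changing one signal changes each bundle value by at most $c$. McDiarmid's bounded-differences inequality [12] bounds the moment generating function above by $e^{t^2nkc^2/8}$. So we may take $\sigma^2=nkc^2/4$. No additivity is needed.

Our first lemma converts a high-probability statement into an exact auction. Rare types are given their full VCG utility before rescaling, which costs the other bidders little in expectation. Write $r(v)=(r_i(v_i))_i$.

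**Lemma 4.1.** *Let $P$ be a product prior on a product type space, let $0<\varepsilon\le H$, and put $\eta=\varepsilon/(nH)$. If $r(v)+\varepsilon\mathbf 1\in\operatorname{Core}(v)$ with probability at least $1-\eta^2$, then a BIC core-selecting auction exists.*

*Proof.* Let $G$ be the event in the statement. Call $v_i$ *exceptional* if $P(G^c\mid v_i)>\eta$, and *ordinary* otherwise. By Markov's inequality, each bidder is exceptional with probability at most $\eta<1$. Define
$$s(v)=\begin{cases}r(v)+\varepsilon\mathbf 1&\text{if $v\in G$ and all types are ordinary,}\\ \Delta_i(v)e_i&\text{if only bidder $i$ is exceptional,}\\ 0&\text{otherwise.}\end{cases}$$
This vector is always in the core. We check the inequality in (1).

Let $v_i$ be ordinary. It occurs in some profile of $G$, so $r_i(v_i)+\varepsilon\le H$. Given $v_i$, the first case has probability at least $1-n\eta$. Hence
$$\mathbb E[s_i\mid v_i]\ge r_i(v_i)+\varepsilon-n\eta H=r_i(v_i).$$
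On $G$ we have $\Delta_i\ge r_i+\varepsilon$, so the same ordinary type satisfies $\phi_i(v_i)\ge r_i(v_i)+\varepsilon-\eta H$. Ordinary types exist, and therefore
$$\kappa_i\ge\varepsilon-\eta H=(n-1)\eta H.$$

Now let $v_i$ be exceptional. All other types are ordinary with probability at least $1-(n-1)\eta$, so
$$\mathbb E[s_i\mid v_i]\ge\phi_i(v_i)-(n-1)\eta H\ge\phi_i(v_i)-\kappa_i=r_i(v_i).$$
Lemma 3.1(b) completes the proof. ∎

**Lemma 4.2.** *Let $F$ be a $\sigma$-concentrated product prior and $0<\varepsilon\le H$. Put $\tau=e^{-\varepsilon^2/(2\sigma^2)}$ and assume $4n\tau\le(\varepsilon/(nH))^2$. Suppose a product type space $\Theta$ and numbers $a_i$ satisfy:*

1. *$F_i(\Theta_i)\ge1-\tau$ for all $i$;*
2. *$\phi_i^F\ge\mathbb E_F\Delta_i-a_i$ on $\Theta_i$ for all $i$;*
3. *$a(T)+5\varepsilon|T|\le\mathbb E_F\Delta_T$ for all $T$.*

*Then $\Theta$ is sufficient.*

*Proof.* Let $P=F(\cdot\mid\Theta)$. Its total variation distance from $F$ is at most $n\tau$. So $|\phi_i^P-\phi_i^F|\le n\tau H\le\varepsilon/2$ everywhere. By condition 2,
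$$r_i^P(v_i)\le\phi_i^F(v_i)-\mathbb E_F\Delta_i+a_i+\varepsilon .$$
Consider the inequalities
$$\phi_i^F(v_i)\le\mathbb E_F\Delta_i+\varepsilon\quad\forall i,\qquad \Delta_T(v)\ge\mathbb E_F\Delta_T-2\varepsilon|T|\quad\forall T\neq\emptyset.$$
By (4), the $F$-probability that any of them fails is at most
$$n\tau+\sum_{T\ne\emptyset}\tau^{|T|^2}\le n\tau+(1+\tau)^n-1\le3n\tau .$$
The $P$-probability is thus at most $4n\tau$. When they all hold, condition 3 gives
$$\sum_{i\in T}(r_i^P(v_i)+\varepsilon)\le a(T)+3\varepsilon|T|\le\mathbb E_F\Delta_T-2\varepsilon|T|\le\Delta_T(v)$$
for every $T$. Lemma 4.1 applies. ∎

We can now prove the main result. Let $V_i$ be any compact convex set of valuations containing the support of $F_i$.

**Theorem 4.3.** *Let $F$ be a $\sigma$-concentrated product prior with mean-type margin $\gamma$.*

*(a) Suppose $\gamma>0$ and*
$$\gamma^2\ge72\,\sigma^2\ln\frac{144\,n^3H^2}{\gamma^2}.\tag{5}$$
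*Then there are probability distributions $c_i$ over bundles such that the sets*
$$\Theta_i=\Big\{v_i\in V_i:\ \sum_Sc_i(S)v_i(S)\ge\sum_Sc_i(S)\mu_i(S)-\frac\gamma6\Big\}$$
*form a sufficient type space with $F(\Theta)\ge1-ne^{-\gamma^2/(72\sigma^2)}$.*

*(b) Suppose $\gamma<0$. Then every sufficient convex product type space satisfies*
$$F(\Theta)\le e^{-\gamma^2/(50\sigma^2)}.$$
*The same bound holds for every convex type space, product or not, that admits an IC core-selecting auction.*

*Proof.* (a) Let $c_i(S)$ be the probability that the mean type $\mu_i$ wins $S$ against $v_{-i}\sim F_{-i}$, under a fixed tie-breaking rule. We apply Lemma 4.2 with $\varepsilon=\gamma/6$ and $a_i=J_i+\varepsilon$. We have $\varepsilon\le H$ because $\gamma\le\phi_1(\mu_1)\le H$, and (5) is exactly the lemma's assumption on $\tau$.

The function $\langle c_i,v_i\rangle$ is $1$-Lipschitz with mean $\langle c_i,\mu_i\rangle$. So (4) gives condition 1 and the bound on $F(\Theta)$. By (2), every $v_i\in\Theta_i$ satisfies
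$$\phi_i^F(v_i)\ge\phi_i^F(\mu_i)+\langle v_i-\mu_i,c_i\rangle\ge\mathbb E_F\Delta_i-J_i-\varepsilon,$$
which is condition 2. Condition 3 reads $J(T)+\gamma|T|\le\mathbb E_F\Delta_T$, and it holds by the definition of $\gamma$.

(b) We may assume $F(\Theta)>0$. Put $P=F(\cdot\mid\Theta)$ and $\rho=\sigma\sqrt{2\ln(1/F(\Theta))}$. Let $\pi_i(v_{-i})=F_i(\Theta_i(v_{-i}))$, which is positive $P$-almost surely. Let $\tilde\mu_i(v_{-i})$ be the mean of $F_i$ conditioned on this slice. By convexity, $\tilde\mu_i$ belongs to the slice.

In both cases of the theorem,
$$\sum_{i\in T}\mathbb E_P[w(v)-w(\tilde\mu_i,v_{-i})]\le\mathbb E_P\Delta_T\qquad\forall T.\tag{6}$$
In the BIC case this is Corollary 3.4 applied to $P$. In the IC case it follows from Fact 2.1, since $u_i^{\rm WT}(v)\ge w(v)-w(\tilde\mu_i,v_{-i})$.

Applying (4) to each coordinate $v_i(S)$ gives $\|\tilde\mu_i-\mu_i\|_\infty\le\sigma\sqrt{2\ln(1/\pi_i)}$. Under $P$, the profile $v_{-i}$ has density $\pi_i/F(\Theta)$ with respect to $F_{-i}$. Thus $\mathbb E_P[1/\pi_i]\le1/F(\Theta)$, and Jensen's inequality yields
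$$\mathbb E_P\|\tilde\mu_i-\mu_i\|_\infty\le\rho.$$

The functions $w(v)-w(\mu_i,v_{-i})$ and $\Delta_T$ are $2$-Lipschitz. By (4), passing from $F$ to $P$ changes their means by at most $2\rho$. Hence (6) implies
$$J(T)-3\rho|T|\le\mathbb E_F\Delta_T+2\rho\qquad\forall T\ne\emptyset.$$
So $\gamma\ge-5\rho$, which rearranges to the stated bound. ∎

The constraints in part (a) have the form used in the experiments of [14]: a lower bound on a nonnegative combination of one bidder's values. By part (b), when $\gamma$ is negative and large compared with $\sigma$, no number of convex constraints on individual bidders helps unless they exclude almost all of the prior. Nonconvex information escapes this barrier.

**Proposition 4.4.** *Let $F$ be a $\sigma$-concentrated product prior. Suppose $\beta=\frac1n\min_i\mathbb E_F\Delta_i$ is positive and satisfies (5) in place of $\gamma$. Then some sufficient product type space, possibly nonconvex, has probability at least $1-ne^{-\beta^2/(72\sigma^2)}$.*

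*Proof.* Apply Lemma 4.2 with $a_i=\varepsilon=\beta/6$ and $\Theta_i=\{v_i\in V_i:\phi_i^F(v_i)\ge\mathbb E_F\Delta_i-\varepsilon\}$. Condition 1 follows from (4), and condition 2 is immediate. Condition 3 holds because $\beta|T|\le\min_i\mathbb E_F\Delta_i\le\mathbb E_F\Delta_T$ for nonempty $T$. ∎

Given a base auction, its *$k$-region version* has $k$ disjoint copies of the items and the same bidders. Each bidder draws an independent base valuation for every region, and her values add across regions. The core is that of the combined auction.

**Corollary 4.5.** *Fix a base auction with a product prior and margin $\gamma_1$.*

- *If $\gamma_1>0$, then for all large $k$ one linear constraint per bidder defines a sufficient type space of probability $1-e^{-\Omega(k)}$ in the $k$-region version.*
- *If $\gamma_1<0$, every sufficient convex product type space in the $k$-region version has probability $e^{-\Omega(k)}$.*

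*Proof.* Let $H_1$ bound the base values. Welfare adds across regions, so $\gamma=k\gamma_1$. We may take $H=kH_1$ and $\sigma^2=nkH_1^2/4$. Then $\gamma^2/\sigma^2$ is linear in $k$, while $H/\gamma$ is constant. Apply Theorem 4.3. ∎

## 5 Local-Global Auctions

In a *local-global auction*, each local bidder $i<n$ has value $x_i$ for her own item. The global bidder $n$ has value $z$ for the set of all $n-1$ items. Put $X=\sum_{i<n}x_i$. Then $w=\max(X,z)$, and for a set $T$ of locals,
$$\Delta_T=(X-z)^+-(X-x(T)-z)^+,\qquad\Delta_n=(z-X)^+,$$
$$\Delta_{T\cup\{n\}}=x(T)+\Delta_n\ge\Delta_T+\Delta_n.\tag{7}$$
By (7), it suffices to check the core constraints, and their expected slacks, for sets of locals and for $\{n\}$. With two locals we write their values as $x$ and $y$.

### 5.1 One Region

Let $\ell^*=0.2634\ldots$ be the unique root of $\ell(1-\ell)(1+2\ell)=8/27$ in $[0,\frac13]$.

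**Theorem 5.1.** *Let $0\le\ell<1$, and let $(x,y,z)$ be uniform on $\Theta=[\ell,1]^2\times[0,2]$. A BIC core-selecting auction exists if and only if $\ell\ge\ell^*$. For no such $\ell$ is there an IC core-selecting auction, or a BIC core-selecting auction that always charges at least the WT prices.*

*Proof.* Let
$$D=\Delta_1+\Delta_2-\Delta_{12}=(x+y-z)^+-(x-z)^+-(y-z)^+\ge0.$$
To maximize $\sum_i\lambda_iu_i$ over the core, give the global bidder and the local with larger weight their VCG utilities. Give the other local the rest of $\Delta_{12}$. The maximum is $\sum_i\lambda_i\Delta_i-\min(\lambda_1,\lambda_2)D$.

For $t\in[0,2]$ we have $\mathbb E(t-z)^+=t^2/4$. It follows that
$$\mathbb E[D\mid x,y]=\frac{xy}{2},\qquad \kappa_1=\kappa_2=\frac{\ell(1+2\ell)}4,\qquad\kappa_3=0.$$
Condition (3) therefore becomes
$$\mathbb E\big[\min(\lambda_1(x),\lambda_2(y))\,xy\big]\le\frac{\ell(1+2\ell)}2\,(\mathbb E\lambda_1+\mathbb E\lambda_2).$$

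Since $\min(\lambda_1,\lambda_2)=\int_0^\infty\mathbf 1\{\lambda_1>t\}\mathbf 1\{\lambda_2>t\}\,dt$, it suffices to test indicator functions. Among sets $A$ of probability $q$, the top interval maximizes $\mathbb E[x\mathbf 1_A]$, with value $h(q)=q(1-(1-\ell)q/2)$. The function $h$ is nonnegative and concave, so $h(q_1)h(q_2)\le h(\frac{q_1+q_2}2)^2$. We may thus take the two sets to have equal probability. The condition becomes
$$q\Big(1-\frac{(1-\ell)q}2\Big)^2\le\ell(1+2\ell)\qquad\forall q\in[0,1].$$

For $\ell\le\frac13$, the left side peaks at $q=\frac2{3(1-\ell)}$ with value $\frac8{27(1-\ell)}$. The function $\ell(1-\ell)(1+2\ell)$ increases on $[0,\frac13]$, so the condition is $\ell\ge\ell^*$. For $\ell\ge\frac13$, the left side peaks at $q=1$. The condition is then $7\ell^2+2\ell-1\ge0$, which holds. Theorem 3.3 gives the first claim.

At $(1,1,1+\ell)$ we have $u_1^{\rm WT}=u_2^{\rm WT}=\Delta_{12}=1-\ell>0$. So WT is outside the core on a neighborhood of that profile in $\Theta$, and Fact 2.1 rules out IC.

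Finally, $\ell$ is a weakest local type against every profile, so $\mathbb E[u_i^{\rm WT}\mid v_i]=r_i(v_i)$ for $i=1,2$. If a BIC core-selecting auction had $u\le u^{\rm WT}$, then (1) would force $u_i=u_i^{\rm WT}$ almost surely for both locals. This violates the core on the neighborhood above. ∎

The auctions of [14] charge at least WT prices by construction. For $\ell\ge\ell^*$, that restriction is what prevents them from being BIC.

### 5.2 Many Regions

With many regions, type spaces that exclude almost nothing already separate the two incentive notions.

**Theorem 5.2.** *Consider the $k$-region version of the auction in which $(x,y,z)$ is uniform on $[0,1]^2\times[0,2]$.*

*(a) For all large $k$, restricting the support by the constraints $v_i(M)\ge\frac23\mathbb Ev_i(M)$ gives a sufficient type space of probability $1-e^{-\Omega(k)}$. On this type space, with probability $1-e^{-\Omega(k)}$, WT equals VCG and lies outside the core.*

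*(b) For every $k\ge1$, no convex type space of probability greater than $1/2$, product or not, admits an IC core-selecting auction.*

*Proof.* Index regions by superscripts.

(a) The constraints are $\sum_jx^j\ge k/3$, $\sum_jy^j\ge k/3$, and $\sum_jz^j\ge2k/3$. In a single region,
$$\phi_1(x)=\frac{x^2+x}4,\qquad\mathbb E\Delta_1=\frac5{24},\qquad\mathbb E\Delta_{12}=\frac7{24},\qquad\phi_3\Big(\frac23\Big)=\frac4{81}.$$
The one-region functions $\phi_i$ are convex and nondecreasing. On the type space we therefore have $\phi_1^F,\phi_2^F\ge k/9$ and $\phi_3^F\ge4k/81$.

In Lemma 4.2 take $a_1=a_2=7k/72$ and $a_3=\mathbb E_F\Delta_3-4k/81$, so that condition 2 holds. The slack $\mathbb E_F\Delta_T-a(T)$ equals $k/9$ for one local, $7k/72$ for both locals, and $4k/81$ for the global bidder. By (7), every slack is at least $k|T|/25$. So condition 3 holds with $\varepsilon=k/125$. With $\sigma^2=3k$ and $H=2k$, condition 1 follows from (4), and the assumption on $\tau$ holds for large $k$. Thus the type space is sufficient.

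The type $\tilde x^j=\min(1,(z^j-y^j)^+)$ of bidder 1 adds no welfare. Under $F$ its coordinates are independent with mean $1/2$, so it lies in $\Theta_1$ with probability $1-e^{-\Omega(k)}$. The same holds for bidder 2. For bidder 3, the type $\tilde z^j=x^j+y^j$ adds no welfare and lies in $\Theta_3$ at every profile of $\Theta$. Hence WT equals VCG with the stated probability.

VCG is outside the core as soon as some region has $D>0$, where $D\ge0$ is the quantity from the proof of Theorem 5.1. Under $F$ these events are independent and have a fixed positive probability, since $\mathbb ED=1/8$.

(b) Identify the support with $[0,1]^{2k}\times[0,2]^k$. A convex subset of this box with probability above $1/2$ contains the center in its interior. Otherwise it would lie on one side of a hyperplane through the center.

At the center, $x^j=y^j=\frac12$ and $z^j=1$. Raise $x^1$ and $y^1$ by a small $d>0$, so that $\Delta_{12}=2d$. Either local can change her first-region value to $\frac12-d$ without leaving the type space, which reduces welfare by $2d$. Thus $u_1^{\rm WT}+u_2^{\rm WT}\ge4d>\Delta_{12}$, and Fact 2.1 applies. ∎

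The positive case of Corollary 4.5 extends well beyond uniform distributions.

**Proposition 5.3.** *Consider a local-global auction with any number of locals and independent bounded values. Suppose each local has a positive mean, $z$ has a nonincreasing density on $(0,\infty)$, and $X<\mathbb Ez$ with positive probability. Then $\gamma>0$.*

*Proof.* The slack of $\{n\}$ is $\mathbb E(\mathbb Ez-X)^+>0$.

Let $f(t)=\mathbb E(t-z)^+$. Its derivative is the distribution function of $z$, which is concave on $[0,\infty)$ and positive on $(0,\infty)$. So $f$ is strictly increasing on $[0,\infty)$. By Jensen's inequality applied to $f'$, the function
$$h_i(t)=\mathbb Ef(t+x_i)-f(t+\mathbb Ex_i)$$
is nonincreasing there. Also $J_i=\mathbb Eh_i(X-x_i)$.

Fix a nonempty set $T$ of locals. For $i\in T$ put $Y_i=X-\sum_{j\in T,\,j\ge i}x_j$. Then $Y_i$ is independent of $x_i$, and $Y_i\le X-x_i$. Telescoping gives
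$$\mathbb E\Delta_T=\sum_{i\in T}\mathbb E[f(Y_i+x_i)-f(Y_i)]>\sum_{i\in T}\mathbb Eh_i(Y_i)\ge J(T).$$
By (7), the remaining slacks are positive too. ∎

We close with a family that crosses the threshold.

**Example 5.4.** Let $x,y$ be independent and uniform on $[0,1]$, and let the global value be a known $b\in[1,2)$. Then
$$\mathbb E\Delta_1=\mathbb E\Delta_2=\mathbb E\Delta_{12}=\frac{(2-b)^3}6,\qquad\phi_1\Big(\frac12\Big)=\frac{((3/2-b)^+)^2}2.$$
The slack of $\{1,2\}$ is $((3/2-b)^+)^2-(2-b)^3/6$. It changes sign once, at $b^*=1.217\ldots$, because $(3/2-b)^2/(2-b)^3$ decreases on $[1,\frac32]$. The singleton slacks are positive for $b<\frac32$.

Now take $k$ regions, with $k$ large. For $b<b^*$, a convex product type space of probability $1-e^{-\Omega(k)}$ is sufficient. For $b>b^*$, every sufficient convex product type space has probability $e^{-\Omega(k)}$. This order is tight: restricting all local values to $[0,b/2]$ puts VCG in the core and has probability $(b/2)^{2k}$.

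By Proposition 4.4, some product type space of probability $1-e^{-\Omega(k)}$ is sufficient for every $b\in[1,2)$. So convexity cannot be dropped from the BIC bound in Theorem 4.3(b).

## 6 Conclusions and Future Research

Weakest types determine when dominant-strategy core selection is possible on a convex type space. They do not determine when Bayesian core selection is possible, even if WT and VCG agree everywhere. For concentrated independent priors, the mean-type margin decides the question outside a window around zero. Above the window, one high-probability linear constraint per bidder suffices. Below it, convex product information must exclude almost the entire prior.

Our auctions depend on the prior and on the designer's refusal of bids outside the type space. We have not optimized the constants in Theorem 4.3 or given an efficient algorithm for the payments. The behavior at $\gamma=0$ is open, as is the best exponent when $\gamma<0$. It is also open whether the BIC lower bound extends to joint convex type spaces, where conditioning makes the bidders correlated.
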